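# Ridgeless Random Features Overfit Before They Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional theory predicts that least squares with $M$ random features and $n$ examples has small variance while $M\ll n$, and recovers when $M\gg n$. We prove that both predictions fail in fixed dimension $d$ for random Fourier features. Up to logarithms, the variance is of order $M/n$ only until $M=\sqrt n$ on the cube and $M=n^{d/(d+1)}$ on the ball. Beyond this width the risk exceeds every power of $n$, and we find the exact order of its logarithm up to widths proportional to $n$. No larger width repairs it. Consequently, the estimator is minimax optimal above a smoothness threshold set by the domain, and polynomially suboptimal below it. The same thresholds hold for extreme learning machines with tanh or logistic units.

## 1 Introduction

One of the simplest ways to train a neural network is to draw its hidden weights at random and compute the output weights with a pseudo-inverse. This is ridgeless regression with random features [Rahimi and Recht, 2007], also called the extreme learning machine [Huang et al., 2006]. It is a standard example of double descent: the test error peaks when the width $M$ equals the sample size $n$, and then falls [Belkin et al., 2019]. Theory confirms this picture when the input dimension grows with $n$ [Mei and Montanari, 2022].

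In fixed dimension, two basic questions have to our knowledge remained open. 1) How wide can the model be before it overfits? Existing risk formulas need Gaussian or well-concentrated features, whereas smooth features in low dimension are almost collinear. 2) Does the estimator attain the minimax rate? Existing guarantees add a penalty or clip the predictions.

In this paper, we answer both questions for the unmodified estimator. The answers depend on the shape of the input domain, while the weight distribution affects only constants. Our contributions are as follows.

**1) Critical width.** On a product of $\kappa$ Euclidean balls in $\mathbb R^d$, overfitting begins at $M=n^{d/(d+\kappa)}$, up to logarithms. We give matching bounds on the logarithm of the risk from there up to $M=cn$. For all larger widths, the risk stays above $\exp(cn^{1/d})$.

**2) Threshold for minimax optimality.** For targets of smoothness $s$, the best width gives the minimax rate if $s>\kappa/2$. If $s<\kappa/2$, every width misses that rate by a power of $n$.

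**3) Sigmoidal networks.** Both thresholds extend to tanh, logistic, softplus, SiLU and arctan units.

## 2 Related Work

**Risk curves of ridgeless regression.** Precise formulas are known in high dimension [Mei and Montanari, 2022] and under concentration assumptions on the eigenfunctions [Defilippis et al., 2024]. Holzmüller [2021] proved a general lower bound $\sigma^2M/(n+1-M)$ on the expected variance for $M\le n$. Chen and Schaeffer [2021] showed that Fourier feature matrices are well conditioned away from $M=n$, provided the dimension or the frequency scale grows with the problem size. None of these results exhibits a blow-up at $M=o(n)$.

**Networks with random hidden weights.** Rudi and Rosasco [2017] obtained optimal rates with a ridge penalty. Lin et al. [2015] asked whether random hidden weights degrade generalization, and analyzed a clipped estimator. Ballarin et al. [2026] handle collinearity through ridge regularization. Ming and Yu [2026] and Fu and Wang [2026] proved nearly optimal approximation rates, and the former also proved severe ill-conditioning. Conditioning does not determine the risk, because a full-rank least squares fit depends only on the span of the features.

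**Polynomial least squares.** Cohen et al. [2013] gave a sufficient sample size for stability. Coppersmith and Rivlin [1992] showed that a univariate polynomial of degree $k$, bounded on $n$ equispaced points, can reach size $\exp(ck^2/n)$. Platte et al. [2011] deduced that rapidly convergent methods on such points are unstable, and our lower bound follows their scheme. Adcock et al. [2019] and Xu and Zhang [2024] treated other univariate designs, including random ones. We prove a two-sided multivariate version for random designs and transfer it to random features.

## 3 Problem Setup

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim\mu$ on $\mathcal X\subset\mathbb R^d$ and $y_i=f^*(x_i)+\epsilon_i$. The noise is independent of the inputs, with mean zero and variance $\sigma^2>0$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and assume $\|f^*\|_\infty\le1$.

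### 3.1 Ridgeless Regression with Fourier Features

Let $(u_j,b_j)_{j\ge1}$ be i.i.d. and independent of the data. For a frequency scale $\gamma>0$, put
$$\psi_j(x)=\cos(\gamma u_j\cdot x+b_j),\qquad \phi(x)=M^{-1/2}(\psi_1(x),\dots,\psi_M(x)).$$
With the feature matrix $\phi(X)\in\mathbb R^{n\times M}$, the estimator is
$$\widehat f=Hy:=\phi(\cdot)\,\phi(X)^\dagger y,\qquad H:\mathbb R^n\to L^2(\mu).$$

### 3.2 Risk and Smoothness

Conditionally on the inputs and the features, the excess risk is
$$\mathcal R=\mathbb E_\epsilon\|\widehat f-f^*\|_\mu^2=\|Hf^*(X)-f^*\|_\mu^2+\mathcal V,\qquad \mathcal V=\sigma^2\|H\|_{\rm HS}^2 .$$
Let $\mathcal F_s$ be the unit ball of the Hölder space $C^s([-1,1]^d)$, and let $\mathcal R_s=\sup_{f^*\in\mathcal F_s}\mathcal R$. For Gaussian noise, the minimax rate on $\mathcal F_s$ is $n^{-2s/(2s+d)}$ [Stone, 1982].

## 4 Main Results

Put $N=\min(M,n)$.

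**Assumption 1 (Design).** The domain $\mathcal X$ is a product of $\kappa$ closed Euclidean unit balls of total dimension $d$. The density of $\mu$ is bounded above and away from zero on $\mathcal X$.

**Assumption 2 (Features).** The law $\nu$ of $u_j$ has a bounded density, and $\mathbb E\exp(|u_j|^2/a_0^2)\le2$ for some $a_0$. The phase $b_j$ is independent of $u_j$ and uniform on $[0,2\pi]$. The scale satisfies $0<\gamma\le N^{1/(3d)}$.

The ball has $\kappa=1$ and the cube has $\kappa=d$. For large $N$, Assumption 2 covers the usual features of the Gaussian kernel with any fixed bandwidth.

Constants $c,C>0$ depend only on $\mathcal X,\mu,\nu,\sigma,s$ and may change from line to line. The risk is governed by the quantity
$$\Lambda=N^{1/d}(N/n)^{1/\kappa},$$
which equals one at the critical width $M_\star=n^{d/(d+\kappa)}$.

### 4.1 Below the Critical Width

**Theorem 1 (Stable regime).** *Under Assumptions 1 and 2, suppose $\Lambda^\kappa\log n\le c$. With probability at least $1-C/M$,*
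$$\frac{2\sigma^2M}{3n}\le\mathcal V\le\frac{2\sigma^2M}{n},\qquad \mathcal R_s\le CM^{-2s/d}+\frac{2\sigma^2M}{n}.$$

In this regime the width alone is an adequate regularizer, despite the ill-conditioning of $\phi(X)$.

### 4.2 Above the Critical Width

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, suppose $M\le cn$. With probability at least $1-C/M$,*
$$\mathcal R\le n^Ce^{C\Lambda}.$$

**Theorem 3 (Lower bound).** *Under Assumptions 1 and 2, with probability at least $1-C/n$, simultaneously for all widths with $\Lambda\ge C\log n$ and all admissible $\gamma$,*
$$\mathcal R\ge\mathcal V\ge\sigma^2\|H\|_{\rm op}^2\ge\sigma^2e^{c\Lambda}.$$

The three theorems describe the risk curve as follows.

1) For $M\le c(n/\log n)^{d/(d+\kappa)}$, the variance is of order $M/n$.

2) For $C(n\log^\kappa n)^{d/(d+\kappa)}\le M\le cn$, we have $\log\mathcal R\asymp\Lambda$. This is $(M^2/n)^{1/d}$ on the cube and $M^{1+1/d}/n$ on the ball. A Gaussian design with the same covariance has expected variance only $\sigma^2M/(n-M-1)$.

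3) For all $M\ge cn$, the risk is at least $\exp(cn^{1/d})$. Any descent after $M=n$ stops above this level.

**Corollary 1 (Best width).** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

1) *If $s>\kappa/2$, then $M=\lceil n^{d/(2s+d)}\rceil$ gives $\mathcal R_s\le Cn^{-2s/(2s+d)}$.*

2) *If $s\le\kappa/2$, then*
$$c\,(n\log^\kappa n)^{-2s/(d+\kappa)}\le\inf_{M,\gamma}\mathcal R_s\le C\,(n/\log n)^{-2s/(d+\kappa)}.$$

For example, consider Lipschitz targets in dimension four. On the ball, the estimator attains the minimax rate $n^{-1/3}$. On the cube, its best rate is $n^{-1/4}$ up to logarithms.

**Remark 1 (Typical noise).** The blow-up also holds for typical noise vectors. Fix $M$ and $\gamma$, and let the noise be Gaussian. Projection on the top singular function of $H$ gives $\|\widehat f-f^*\|_\mu\ge t\sigma\|H\|_{\rm op}$ with conditional probability at least $1-t$.

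**Remark 2 (Mechanism).** Up to very small errors, the span of the features contains all polynomials of degree $cM^{1/d}$ and is contained in those of degree $CM^{1/d}$. The second inclusion requires no bound on the output weights. Such polynomials can oscillate very quickly near the boundary, and beyond $M_\star$ the sample no longer controls them there.

## 5 Random Features with Sigmoidal Activations

We now take $\psi_j(x)=\zeta(u_j\cdot x+b_j)$, as in an extreme learning machine.

**Assumption 3.** The pair $(u_j,b_j)$ has a bounded, compactly supported density. The activation $\zeta$ is real-analytic on $\mathbb R$, and some derivative of $\zeta$ extends to a meromorphic function on $\mathbb C$ with at least one pole.

This covers tanh, logistic, softplus, SiLU and arctan units with weights uniform on $[-1,1]^{d+1}$. Constants may now depend on $\zeta$ and on the weight distribution.

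**Theorem 4.** *Replace Assumption 2 by Assumption 3. Then Theorem 3 holds unchanged. Theorems 1 and 2 hold with $M$ replaced by $M\log^dM$ in the definition of $\Lambda$ and in the condition $M\le cn$. Corollary 1 holds with an extra factor $\log^{2s}n$ in the upper bound of part 2.*

## 6 Conclusion

In fixed dimension, the smooth random features studied here overfit at a width polynomially smaller than the sample size. This width determines for which smoothness classes the pseudo-inverse estimator is minimax optimal. Our bounds leave a logarithmic window around $M_\star$, and we prove no matching upper bound for $M>cn$. They do not cover growing dimension or frequency scales above $N^{1/(3d)}$.

## A Proofs

We may assume that $M$ and $n$ exceed a constant, since otherwise the claims are vacuous. Let $V_M$ be the span of the features. Let $\Pi_k$ be the polynomials of total degree at most $k$, so that $(k/d)^d<\dim\Pi_k\le Ck^d$ for $k\ge1$.

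### A.1 Tools

We use three classical inequalities for $p\in\Pi_k$, $k\ge1$.

- **(P1)** If $K\subset\mathbb R^d$ is a convex body and $S\subset K$ has positive volume, then $\sup_K|p|\le(4d|K|/|S|)^k\sup_S|p|$ [Brudnyi and Ganzburg, 1973].
- **(P2)** The absolute values of the coefficients of $p$ sum to at most $C^k\sup_{|x|\le1}|p|$. This follows from the univariate Chebyshev coefficient bound, applied in each variable on an inscribed cube.
- **(P3)** $\|p\|_\infty^2\le Ck^{d+\kappa}\|p\|_\mu^2$. On a ball of dimension $d'$ this is Nikolskii's inequality with exponent $d'+1$ [Ditzian and Prymak, 2016]. Apply it to each factor.

We also use Taylor's bound, valid for real $t$:
$$\Big|e^{it}-\sum_{j<m}(it)^j/j!\Big|\le|t|^m/m!\le(e|t|/m)^m.\tag{1}$$

The next lemma is the small-ball argument of Koltchinskii and Mendelson [2015].

**Lemma 1.** *Let $z_1,\dots,z_n$ be i.i.d. with density at least $\rho/|S|$ on a compact set $S$ of positive volume. Let $W$ be a linear space of continuous functions with $n\rho\ge C\dim W$. With probability at least $1-2e^{-cn\rho}$, the following holds for all $g\in W$ and $t\ge0$. If fewer than $n\rho/8$ sample points lie in $S\cap\{|g|>t\}$, then $|g|\le t$ on at least half of $S$ by volume. The constants are absolute.*

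*Proof.* Write the law as a mixture that gives weight $\rho$ to the uniform law on $S$. With probability at least $1-e^{-n\rho/8}$, at least $n\rho/2$ points come from that component. The sets $\{|g|>t\}$ have VC dimension $O(\dim W)$. By the VC inequality, with probability at least $1-e^{-cn\rho}$, all their frequencies among these points are within $1/4$ of their relative volumes. A set of relative volume at least $1/2$ then contains at least $n\rho/8$ points. ∎

### A.2 Polynomials on a Random Design

Put
$$\Lambda_k=k(k^d/n)^{1/\kappa},\qquad r_k=\max\{(k^d/n)^{1/\kappa},(\log n/n)^{1/(d+\kappa)}\}.$$
Since $k\,n^{-1/(d+\kappa)}=\Lambda_k^{\kappa/(d+\kappa)}$, we have $kr_k\le\max(\Lambda_k,\log n)$.

**Proposition 1.** *There is $c_0>0$ such that, with probability at least $1-C/n$, both statements below hold for all $k\ge1$ with $k^d\le c_0n$.*

*(a) Every $p\in\Pi_k$ satisfies $\|p\|_\infty\le e^{C(1+kr_k)}\max_i|p(x_i)|$.*

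*(b) If $\Lambda_k\ge C\log n$, some $p\in\Pi_k$ has $\|p\|_\infty=1$ and $\max_i|p(x_i)|\le e^{-c\Lambda_k}$.*

*Proof of (a).* Define $\chi:\mathbb R^d\to\mathcal X$ on each of the $\kappa$ blocks by $t\mapsto t\sin|t|/|t|$. Let $T_r$ be the set where all blocks have norm at most $\pi/2-r$. Then $\chi$ maps $T_0$ bijectively onto $\mathcal X$. A block of dimension $d'$ has Jacobian $\cos|t|\,(\sin|t|/|t|)^{d'-1}$. Hence the preimages $z_i\in T_0$ of the $x_i$ have density at least $cr^\kappa$ on $T_r$.

Let $r=Ar_k$, where $A$ is a large constant. Choose $c_0$ after $A$, so that $r\le1/2$. Take an $r$-net of $T_{2r}$ with at most $Cr^{-d}\le Cn$ points. Every point of $T_0$ is within $C_1r$ of the net, where $C_1=2\sqrt\kappa+1$. Set
$$C_2=8dC_1^d,\qquad J=\lceil8eC_1C_2kr\rceil.$$

For a net point $t$, apply Lemma 1 to $S=B(t,r)\subset T_r$ and $W=\Pi_J$, with $\rho=cr^{d+\kappa}$. We have
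$$nr^{d+\kappa}\ge A\max\{(kr)^d,\log n\}.$$
So for large $A$ the lemma applies, and it fails with probability at most $2n^{-3}$. Take a union bound over $t$ and $k$. By (P1), on the resulting event,
$$\sup_{B(t,C_1r)}|q|\le C_2^J\max_{z_i\in B(t,r)}|q(z_i)|\qquad\text{for all }q\in\Pi_J.\tag{2}$$

Let $\|p\|_\infty=1$. The entire function $F=p\circ\chi$ has exponential type at most $2k$ and is bounded by $1$ on $\mathbb R^d$. By Bernstein's inequality, its directional derivatives of order $J$ are bounded by $(2k)^J$.

Choose a net point $t$ within $C_1r$ of a maximizer of $|F|$ in $T_0$. Let $q$ be the Taylor polynomial of $F$ at $t$ of degree $J-1$. On $B(t,C_1r)$,
$$|F-q|\le(2eC_1kr/J)^J\le(4C_2)^{-J}.$$
Now (2) gives $1\le C_2^J\max_i|p(x_i)|+1/2$, which proves (a).

*Proof of (b).* Let $x^\circ\in\mathcal X$ have first coordinate $1$ in each block. Put
$$h(x)=\frac{\kappa-x^\circ\cdot x}{2\kappa}\in[0,1],\qquad \mathcal X_a=\{x\in\mathcal X:h(x)\le a\}.$$
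Each block of a point of $\mathcal X_a$ lies in a cap of height $2\kappa a$. Therefore $\mu(\mathcal X_a)\le Ca^{(d+\kappa)/2}$.

Let $L$ be a positive integer with $\lambda:=nL^{-(d+\kappa)}\ge\log n$. By Chernoff's bound, with probability at least $1-n^{-2}$, the set $\mathcal X_{100/L^2}$ contains at most $C\lambda$ sample points. Put $j=\lceil C_3\lambda^{1/d}\rceil$, where $C_3\ge1$ is so large that $\dim\Pi_j>C\lambda$. Then some nonzero $q\in\Pi_j$ vanishes at all these points.

Normalize $q$ so that $\sup_{\mathcal X_{1/L^2}}|q|=1$. The univariate case of (P1), on the segment from $x^\circ$ to $x$, gives
$$|q(x)|\le(4L^2h(x))^j\qquad\text{when }h(x)\ge L^{-2}.$$

Define the Fejér polynomial $U$, of degree $L-1$, by
$$U(\sin^2\theta)=\frac{\sin^2(L\theta)}{L^2\sin^2\theta}.$$
It satisfies $0\le U(t)\le1/(L^2t)$ on $(0,1]$, and $U\ge4/\pi^2>1/3$ on $[0,L^{-2}]$.

Let $p=q\cdot(3U\circ h)^{2j}$. Then $\|p\|_\infty\ge1$, and $p$ vanishes at the sample points in $\mathcal X_{100/L^2}$. Outside that set,
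$$|p|\le\big(36/(L^2h)\big)^j\le e^{-j}.$$

The degree of $p$ is at most $2jL\le4C_3n^{1/d}L^{-\kappa/d}$. This is at most $k$ for
$$L=\big\lceil((4C_3)^dn/k^d)^{1/\kappa}\big\rceil.$$
With this choice $\lambda^{1/d}\asymp\Lambda_k$. Thus $\lambda\ge\log n$, as required, and $j\ge c\Lambda_k$. Normalize $p$ and take a union bound over $k$. ∎

### A.3 The Span of the Features

Below, $\ell$ is a signed measure on $\mathcal X$ of total variation at most one, viewed as a functional. Write
$$G(u,b)=\ell\big(\cos(\gamma u\cdot x+b)\big).$$
We recover polynomials from Taylor coefficients in the weights, as in Mhaskar [1996].

**Lemma 2.** *Let $Q=u_0+[-\beta,\beta]^d$, $e_0(x)=e^{i\gamma u_0\cdot x}$, $k\ge1$ and $\tau=\gamma\beta/k\le1$. There is a function $G_Q$ in*
$$W_k=\{q_1(u)\cos b+q_2(u)\sin b:q_1,q_2\in\Pi_{2k}\}$$
*with $|G-G_Q|\le(2d\tau)^{2k}$ on $Q\times[0,2\pi]$. If $|G_Q|\le\delta$ on a subset of relative volume $\eta$, then every complex polynomial $p$ of degree at most $k$ satisfies*
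$$|\ell(e_0p)|\le\big(C/(\eta^2\tau)\big)^k\,\delta\,\|p\|_\infty.$$

*Proof.* For $u=u_0+\beta v$, set $G_Q=\operatorname{Re}(e^{ib}P(v))$, where
$$P(v)=\sum_{|\alpha|<2k}(i\gamma\beta)^{|\alpha|}\ell(e_0x^\alpha)v^\alpha/\alpha!.$$
The first claim follows from (1), since $|v\cdot x|\le d$.

By Fubini's theorem, for a fraction at least $\eta/2$ of the points $v$, the bound $|G_Q|\le\delta$ holds for a fraction at least $\eta/2$ of the phases. A cosine has modulus at most $t$ on at most a fraction $t$ of its period. Hence $|P(v)|\le2\delta/\eta$ at these points.

Apply (P1) and (P2) to the real and imaginary parts of $P$. Its coefficients are then at most $(C/\eta)^{2k}\delta$ in modulus. For $|\alpha|\le k$ we have $\alpha!/(\gamma\beta)^{|\alpha|}\le\tau^{-k}$, so
$$|\ell(e_0x^\alpha)|\le(C/\eta)^{2k}\tau^{-k}\delta.$$
Applying (P2) to $p$ finishes the proof. ∎

**Proposition 2.** *Let $M\ge Ck^d$. With probability at least $1-2e^{-cM}$, for all $\gamma\le ck$ and all $p\in\Pi_k$ with $\|p\|_\infty\le1$, there is $w\in\mathbb R^M$ with*
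$$\|p-\phi w\|_\infty\le(C\gamma/k)^k,\qquad|w|\le(Ck/\gamma)^k.$$

*Proof.* Fix a compact set $S_0$ of positive volume on which the density of $\nu$ is bounded below. Fix a cube $Q=[-\beta,\beta]^d$ containing it. Apply Lemma 1 to the points $(u_j,b_j)$, the set $S=S_0\times[0,2\pi]$ and the space $W_k$. Here $\rho$ is a constant, and the event does not depend on $\gamma$.

Let $\tau=\gamma\beta/k$ and consider the seminorm
$$\mathcal N(f)=\min_w\{\|f-\phi w\|_\infty+\tau^{2k}|w|\}.$$
By the Hahn–Banach theorem, there is a functional $\ell$ with $\ell(p)=\mathcal N(p)$ and $|\ell|\le\mathcal N$. It has norm at most one and satisfies $M^{-1}\sum_j\ell(\psi_j)^2\le\tau^{4k}$.

Thus $|G(u_j,b_j)|>3\rho^{-1/2}\tau^{2k}$ for fewer than $M\rho/8$ indices. By Lemma 1,
$$|G_Q|\le3\rho^{-1/2}\tau^{2k}+(2d\tau)^{2k}$$
on half of $S$. Lemma 2, with $\eta$ constant, gives $\mathcal N(p)=\ell(p)\le(C\tau)^k$. Both bounds follow. ∎

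For the reverse inclusion, we bound the distance of each feature from the span of the others, as in Rudelson and Vershynin [2008].

**Proposition 3.** *Let $\gamma\le M^{1/(3d)}$. There is an integer $m\asymp M^{1/d}$ such that the following holds with probability at least $1-C/M$. The features are linearly independent, and for each $g\in V_M$ there is $p\in\Pi_m$ with*
$$\|g-p\|_\infty\le\varepsilon\|g\|_\mu,\qquad\varepsilon=M^{-m/(6d)}.$$

*Proof.* Set
$$k=\lceil dM^{1/d}\rceil,\quad\tau=\gamma/k,\quad R=\lceil\log M\rceil,\quad\eta=M^{-3},\quad\delta=(\tau\eta^2/2)^{4k}.$$
Note that $\tau\le M^{-2/(3d)}$.

Fix $j$ and condition on the other features. Since $\dim\Pi_k\ge M$, some $p\in\Pi_k$ with $\|p\|_\mu=1$ is orthogonal to all of them. Let $\ell=\langle p,\cdot\rangle_\mu$. We claim that $\{|G|\le\delta\}$ has relative volume less than $\eta$ in $[-R,R]^d\times[0,2\pi]$.

Suppose not. Tile $[-R,R]^d$ by cubes of half-side $\beta=\eta^2$. Over some tile $Q$, the set has relative volume at least $\eta$. Apply Lemma 2 with degree $2k$, so that its parameter $\tau$ becomes $\tau\eta^2/2$. For every complex polynomial $q$ of degree at most $2k$, we get
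$$|\ell(e_0q)|\le(C\tau)^{2k}\|q\|_\infty.$$
Let $T$ be the Taylor polynomial of $1/e_0$ of degree $k-1$. By (1), $\|1-e_0T\|_\infty\le(CR\tau)^k\le1$. Taking $q=pT$ gives
$$1=\ell(p)\le\big(2(C\tau)^{2k}+(CR\tau)^k\big)\|p\|_\infty.$$
By (P3), the right side tends to zero as $M\to\infty$. This contradiction proves the claim.

By Assumption 2, we have $|u_j|_\infty\le R$ and $|\ell(\psi_j)|>\delta$, except with probability $2e^{-cR^2}+CR^d\eta\le CM^{-2}$. Take a union bound over $j$. On the resulting event, every $g=\sum_ja_j\psi_j$ satisfies $|a_j|\le\|g\|_\mu/\delta$ for all $j$. In particular, the features are linearly independent.

Replace each $\psi_j$ by its Taylor polynomial of degree $m-1$. By (1), this changes $g$ by at most
$$M\delta^{-1}(CR\tau)^m\|g\|_\mu.$$
Since $M\le\tau^{-3d/2}$, we have $M\delta^{-1}\le\tau^{-C_4k}$ for a constant $C_4$. Also $CR\tau\le\tau^{1/2}$ for large $M$. For $m=\lceil4C_4k\rceil$, the error is at most $\tau^{m/4}\|g\|_\mu\le\varepsilon\|g\|_\mu$. ∎

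### A.4 Proofs of the Main Results

*Proof of Theorem 1.* Proposition 3 and (P3) give $\|g\|_\infty^2\le K\|g\|_\mu^2$ on $V_M$, where
$$K=CM^{1+\kappa/d}=Cn\Lambda^\kappa.$$
Let $\widehat\Sigma$ be the empirical Gram matrix of an orthonormal basis of $V_M$. The matrix Chernoff bound [Cohen et al., 2013, Theorem 1] gives
$$\mathbb P\big(\|\widehat\Sigma-I\|_{\rm op}>1/2\big)\le2Me^{-cn/K}\le C/n.$$
The variance bounds follow from $\mathcal V=(\sigma^2/n)\operatorname{Tr}\widehat\Sigma^{-1}$.

On the same event, $Hg(X)=g$ for all $g\in V_M$, and $\|H\|_{\rm op}^2\le2/n$. Hence
$$\|Hf^*(X)-f^*\|_\mu\le(1+\sqrt2)\inf_{g\in V_M}\|f^*-g\|_\infty.$$
By Jackson's theorem, each $f^*\in\mathcal F_s$ is within $Ck^{-s}$ of $\Pi_k$ in the supremum norm. Proposition 2 with $k=\lfloor cM^{1/d}\rfloor$ then bounds the infimum by $CM^{-s/d}$. ∎

*Proof of Theorem 2.* Take $m$ and $\varepsilon$ from Proposition 3. The condition $M\le cn$ ensures $m^d\le c_0n$. The constant $K=e^{C(1+mr_m)}$ of Proposition 1(a) satisfies both $K\le C^m$ and $K\le n^Ce^{C\Lambda}$. The first bound gives $(K+1)\varepsilon\le1/2$.

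For $g\in V_M$, the two propositions yield
$$\|g\|_\mu\le K\max_i|g(x_i)|+(K+1)\varepsilon\|g\|_\mu.$$
Hence $\|g\|_\mu\le2K|g(X)|$. The vector $(Hy)(X)$ is an orthogonal projection of $y$, so $\|H\|_{\rm op}\le2K$. Therefore $\mathcal R\le8K^2n(1+\sigma^2)+2$. ∎

*Proof of Theorem 3.* The condition $\Lambda\ge1$ implies $N\ge\sqrt n$. Let $k=\lfloor c_1N^{1/d}\rfloor$, where $c_1$ is so small that Proposition 2 applies and $(8k)^d\le c_0n$. We work on the intersection of three events:

- Proposition 1 holds.
- Proposition 2 holds for every $M\ge\sqrt n$, with the corresponding $k$.
- $\sup_M M^{-1}\sum_{j\le M}e^{|u_j|^2/a_0^2}\le n$.

The last event fails with probability at most $2/n$, by the maximal inequality for averages of i.i.d. nonnegative variables. The intersection therefore has probability at least $1-C/n$.

Put $\tau=\gamma/k$. Assumption 2 gives $\gamma^3\le Ck$. Hence $\tau\le Ck^{-2/3}$ and $(\gamma^2/k)^2\le C\tau$. Also $\Lambda\asymp\Lambda_k\le k$.

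Take $p$ from Proposition 1(b) and the corresponding $w$ from Proposition 2. Let $z=\phi(X)w$. For large $n$,
$$\|p-\phi w\|_\infty\le e^{-k},\qquad|z|\le2\sqrt n\,e^{-c\Lambda}.\tag{3}$$

We show that $Hz$ is close to $p$. Put $v=w-\phi(X)^\dagger\phi(X)w$. Then
$$Hz=\phi w-\phi v,\qquad\phi(X)v=0,\qquad|v|\le|w|\le(C/\tau)^k.$$
Let $m=8k$. The third event gives $M^{-1}\sum_j|u_j|^{2m}\le n\,m!\,a_0^{2m}$. By (1) and the Cauchy–Schwarz inequality, some $q\in\Pi_m$ satisfies
$$\|\phi v-q\|_\infty\le|v|\sqrt n\,(C\gamma^2/m)^{m/2}\le\sqrt n\,(C\tau)^k.$$
The same bound holds for each $|q(x_i)|$, since $\phi v$ vanishes on the sample. Proposition 1(a), whose constant is at most $C^m$, now gives
$$\|\phi v\|_\infty\le\sqrt n\,(C\tau)^k\le e^{-k}.\tag{4}$$

By (3), (4) and (P3),
$$\|Hz\|_\mu\ge ck^{-(d+\kappa)/2}-2e^{-k}\ge c/n.$$
Hence $\|H\|_{\rm op}\ge cn^{-3/2}e^{c\Lambda}$. The condition $\Lambda\ge C\log n$ absorbs the polynomial factor. ∎

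*Proof of Corollary 1.* The upper bounds follow from Theorem 1. In part 2, use $M=\lfloor c(n/\log n)^{d/(d+\kappa)}\rfloor$.

For the lower bound, let $\bar M=\lceil C(n\log^\kappa n)^{d/(d+\kappa)}\rceil$. For all $M\ge\bar M$, Theorem 3 gives $\mathcal R\ge\sigma^2$.

For $M<\bar M$, place $2\bar M$ disjoint translates of a smooth bump in $\mathcal X$. Give them width $c\bar M^{-1/d}$ and height $c\bar M^{-s/d}$, so that all their signed sums lie in $\mathcal F_s$. The bumps are orthogonal in $L^2(dx)$ and have equal norms. Averaged over the signs, a space of dimension $M$ captures at most a fraction $M/(2\bar M)$ of the squared norm of a signed sum. Since $\widehat f\in V_M$, the average risk over these targets is at least $c\bar M^{-2s/d}$. ∎

### A.5 Sigmoidal Activations

In place of Lemma 2 we use a classical estimate of Cartan type. We include its proof to track the dependence on $\eta$.

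**Lemma 3.** *Let $\delta,\eta\in(0,1]$.*

*(a) Let $\Omega\subset\mathbb C$ be a bounded simply connected domain and $Z\subset\Omega$ compact. Let $g$ be holomorphic on $\Omega$ with $|g|\le1$. If $|g|\le\delta$ on a set $S\subset Z\cap\mathbb R$ of length at least $\eta$, then $|g|\le\delta^{c/\log(2/\eta)}$ on $Z$, where $c=c(\Omega,Z)$.*

*(b) The same holds when $Z$ is a convex body in a real Euclidean space, $\Omega$ is a complex neighborhood of $Z$, and length is replaced by volume.*

*Proof.* (a) Fix $z_0\in Z$ with $g(z_0)\ne0$. Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(z_0)=0$. Uniformly in $z_0$, we have $|\varphi|\le r<1$ and $|\varphi(t)-\varphi(t')|\ge c|t-t'|$ on $Z$.

The Blaschke factorization gives
$$-\log|g\circ\varphi^{-1}|=U+\sum_a\log(1/|B_a|),$$
where $U\ge0$ is harmonic and $B_a(z)=(z-a)/(1-\bar az)$. For $|z|\le r$, Harnack's inequality gives $U(z)\le CU(0)$. Moreover,
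$$\log(1/|B_a(z)|)\le C\log(1/|a|)\log(4/|z-a|).$$
For $|a|\le(1+r)/2$ this follows from $|B_a(z)|\ge|z-a|/2$. For the other zeros it follows from Harnack's inequality on the disc of radius $(1+r)/2$.

For every $\epsilon>0$, the set $\{t\in S:|\varphi(t)-a|\le\epsilon\}$ has length at most $C\epsilon$. So the average of $\log(4/|\varphi(t)-a|)$ over $S$ is at most $C\log(2/\eta)$. Averaging the factorization over $S$ yields
$$\log(1/\delta)\le C\log(2/\eta)\log(1/|g(z_0)|).$$

(b) By polar coordinates, some ray from any given point of $Z$ meets $S$ in length at least $c\eta$. Parametrize its intersection with $Z$ by $[0,1]$. Then apply (a) on a fixed complex neighborhood of $[0,1]$. ∎

*Proof of Theorem 4.* Let $\Theta$ be a centered ball of radius at least $2$ that contains the support of the weights. The function $\zeta(u\cdot x+b)$ is bounded and holomorphic near $\mathcal X\times\Theta$. By Bernstein's approximation theorem, it is within $Ce^{-cm}$ of $q_m(u\cdot x+b)$ on $\mathcal X\times\Theta$, for some univariate polynomial $q_m$ of degree $m$. Write $G(u,b)=\ell(\zeta(u\cdot x+b))$.

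*Step 1: derivatives of the activation.* Choose a regular point $z_1$ that has a unique nearest pole. The principal part at that pole gives $|\zeta^{(j)}(z_1)|\ge c^jj!$ for large $j$.

Take a bounded simply connected domain that contains $[-1,1]$ and $z_1$, and whose closure avoids the poles. On it, $|\zeta^{(j)}|\le C^jj!$ for large $j$ by Cauchy's estimate. Lemma 3(a) gives
$$\sup_{[-1,1]}|\zeta^{(j)}|\ge c^{j+1}j!.$$
After decreasing $c$, this holds for all $j\ge0$, because $\zeta$ is not a polynomial.

*Step 2: a substitute for Lemma 2.* Suppose that $|G|\le\delta\le1$ on a subset of $\Theta$ of volume $\eta\le1$. Apply Lemma 3(b) on $\Theta$. Then apply Lemma 3(a) to $z\mapsto G(zv,b)$, for $|v|\le1$ and $|b|\le1$. This function is at most $C\delta^{c/\log(2/\eta)}$ in modulus on a fixed disc around zero.

Its $j$-th derivative at zero is $\zeta^{(j)}(b)\,\ell((v\cdot x)^j)$. Cauchy's estimate and Step 1 give
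$$|\ell((v\cdot x)^j)|\le C^{j+1}\delta^{c/\log(2/\eta)}.$$
Applying (P2), first in $v$ and then in $x$, we obtain
$$|\ell(p)|\le C^k\delta^{c/\log(2/\eta)}\|p\|_\infty\qquad(p\in\Pi_k).\tag{5}$$

*Step 3: the analogue of Proposition 2.* As $\ell$ varies, the functions $\ell(q_m(u\cdot x+b))$ lie in a fixed space of dimension at most $\dim\Pi_m$. Apply Lemma 1 to this space, on a compact set where the weight density is bounded below.

Repeat the Hahn–Banach argument with penalty $e^{-cm}|w|$. The resulting $G$ is at most $Ce^{-cm}$ in modulus on a set of constant volume. Take $m=Ak$ with $A$ a large constant. By (5), when $M\ge Ck^d$, Proposition 2 holds with the bounds
$$\|p-\phi w\|_\infty\le e^{-k},\qquad|w|\le e^{Ck}.$$

*Step 4: the analogue of Proposition 3.* Choose $k$, $p$ and $\ell$ as in that proof. Since $\ell(p)=1$, (5) and (P3) show that $\{|G|\le\delta\}\cap\Theta$ has volume less than $M^{-2}$ for $\delta=e^{-Ck\log M}$.

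With probability at least $1-C/M$, we again have $|a_j|\le\|g\|_\mu/\delta$ for all $g=\sum_j a_j\psi_j$. Replace $\zeta$ by $q_m$, with $m=\lceil Ak\log M\rceil$ and $A$ large. This gives Proposition 3 with $m\asymp M^{1/d}\log M$ and $\varepsilon=e^{-cm}$.

*Step 5: conclusion.* The proofs of Theorems 1 and 2 now apply with this $m$. In the second proof, $(K+1)\varepsilon\le1/2$ still holds. Indeed, $K=e^{C(1+mr_m)}$, and $r_m$ is small when $M\log^dM\le cn$.

In the proof of Theorem 3, Step 3 gives (3), so only (4) needs a new argument. If $v\ne0$, let $g=\phi v/|v|$. This function is holomorphic and bounded by $C$ on a fixed neighborhood of $\mathcal X$, and it vanishes on the sample. It is within $Ce^{-cm}$ of $\Pi_m$, where now $m=\lfloor cn^{1/d}\rfloor$.

Lemma 1, with $S=\mathcal X$ and $W=\Pi_m$, shows that $|g|\le Ce^{-cm}$ on half of $\mathcal X$. This event does not depend on $M$. Lemma 3(b) then gives
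$$\|\phi v\|_\infty\le Ce^{-cn^{1/d}}|v|\le Ce^{Ck-cn^{1/d}}\le e^{-k},$$
provided $c_1$ is small enough. This is (4).

Corollary 1 follows as before, with the width in part 2 divided by $\log^dn$. ∎
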